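# GateRank: Online Stochastic Ranking with Near-Optimal Regret for Every Attractiveness Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning to rank, a learner repeatedly displays $K$ out of $L$ items and observes which of them are clicked. For the general click model of Lattimore, Kveton, Li and Szepesvári, existing regret bounds either deteriorate when two leading items are nearly tied or ignore the gaps altogether. We determine the minimax regret, up to logarithmic factors, for every profile of attractiveness values and every horizon. The answer is an explicit sum over disjoint intervals of ranks. It is attained by a polynomial-time algorithm, GateRank, which *(a)* needs no knowledge of the profile, *(b)* has a finite-time gap-dependent bound with one term per item instead of $K$, and *(c)* adapts to the click rates of the optimal list. The matching lower bound applies even to learners that know the profile.

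## 1 Introduction

Search engines and recommender systems order their results using the clicks of past users. There are far too many lists to evaluate separately, so the learner relies on a click model that ties the lists together. Early analyses treated one model at a time, such as the cascade model [5] or the position-based model [6]. Zoghi et al. [13] gave a single algorithm for a class containing both.

Lattimore et al. [7] weakened the assumptions further and introduced TopRank. Let $\gamma_{ij}$ be the relative gap between the $i$th and $j$th most attractive items. Their main theorem bounds the regret after $n$ rounds by

$$
O\Bigg(\sum_{j=2}^L\ \sum_{i=1}^{\min\{K,j-1\}}\frac{\log n}{\gamma_{ij}}\Bigg)\qquad\text{and}\qquad O\Big(\sqrt{K^3Ln\log n}\Big).
$$

They also proved a worst-case lower bound of order $\sqrt{KLn}$, and left open both the matching of these bounds and the question of instance-dependent lower bounds.

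Later work improved one of the two guarantees at a time. De la Peña and Zou [10] refined the confidence bounds. Li et al. [9] obtained $O(K\sqrt{Ln\log(Ln)})$ in a factored click model. Gauthier et al. [2] obtained one logarithmic term per item under related assumptions, plus an $O(\log\log n)$ remainder whose constant depends on the problem. Vial et al. [12] showed that the minimax rate in the cascade model is $\tilde\Theta(\sqrt{Ln})$, and identified the importance of variance-aware confidence bounds.

A problem may well contain both near ties and large gaps, and then neither kind of guarantee describes its difficulty. We ask for the best possible regret *as a function of the whole attractiveness profile and the horizon*. We identify this function up to logarithmic factors and give one algorithm that attains it for all profiles. The bound implies a single-sum gap-dependent bound and the worst-case rate $\tilde O(\sqrt{KLn})$, and it can be polynomially smaller than both.

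Several ingredients come from earlier work. Shuffling within blocks is from [13, 7], and the partial order and the exchange argument in Lemma 1 are from [7]. Comparing items at selected positions appears in [9]. Coarse and approximate partitions have been studied in pure exploration [3, 4]. The last step of Lemma 4 is a region-growing argument in the style of [8]. The lower bound uses the technique of exchanging two arms up to a stopping time [1, 11]. The main new ingredients are boundaries between blocks that may be approximate, and an analysis that charges the regret to individual items.

## 2 Online learning to rank

The items are $[L]=\{1,\dots,L\}$ with $L\ge2$, and there are $K\le L$ visible positions. An action is a permutation $a$ of $[L]$, where $a(k)$ is the item at position $k$. In round $t\in[n]$ the learner chooses $A_t$ and observes a click indicator $C_{ti}\in\{0,1\}$ for each item $i$. Let $\mathcal F_t$ be the history of the first $t$ rounds, and write $\mathbb P_t,\mathbb E_t$ for conditioning on it. For an unknown function $v$,

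$$
\mathbb P(C_{tA_t(k)}=1\mid\mathcal F_{t-1},A_t=a)=v(a,k).
$$

Clicks within a round may be arbitrarily dependent. The regret is

$$
R_n=n\max_a\sum_{k=1}^Kv(a,k)-\mathbb E\Bigg[\sum_{t=1}^n\sum_{k=1}^Kv(A_t,k)\Bigg].
$$

Intervals of items, positions and rounds consist of integers. The letters $C$ and $c$ without subscripts denote positive universal constants that may change from line to line.

## 3 Modeling assumptions

We use the four assumptions of [7], where they are shown to cover the document-based, position-based and cascade models. There is an unknown attractiveness function $\alpha:[L]\to(0,1]$. An action is optimal if it starts with $K$ most attractive items in decreasing order.

**Assumption 1.** If $k>K$, then $v(a,k)=0$.

**Assumption 2.** Optimal actions maximize $\sum_{k\le K}v(a,k)$.

**Assumption 3.** If $\alpha(i)\ge\alpha(j)$, $a(k)=i$, and $a'$ is $a$ with items $i$ and $j$ exchanged, then $v(a,k)\ge\frac{\alpha(i)}{\alpha(j)}v(a',k)$.

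**Assumption 4.** If $a^*$ is optimal and $\alpha(a(k))=\alpha(a^*(k))$, then $v(a,k)\ge v(a^*,k)$.

As in the main theorem of [7], the analysis takes $\alpha(1)>\dots>\alpha(L)$. The learner does not know this labeling. Define

$$
\gamma_{ij}=1-\frac{\alpha(j)}{\alpha(i)},\qquad v_k^*=v(a^*,k),\qquad V(I)=\sum_{k\in I}v_k^*,\qquad V^*=V([K]).
$$

The ratio $(\alpha(i)+\alpha(j))/(\alpha(i)-\alpha(j))$ used in [7] lies between $1/\gamma_{ij}$ and $2/\gamma_{ij}$. For an interval $I=[i,j]$ with $i<j$, let $\gamma(I)=\gamma_{ij}$ and

$$
\psi(I)=\min\Bigg\{\frac{|I|}{\gamma(I)},\ \sqrt{n|I|V(I)},\ nV(I)\Bigg\}.
$$

These are the gap-dependent, gap-free and trivial costs of confusing the items of $I$. The complexity of a problem is

$$
\Psi_n(\alpha,v^*)=\max_{\mathcal I}\sum_{I\in\mathcal I}\psi(I),
$$

where $\mathcal I$ ranges over families of disjoint intervals in $[L]$, each with at least two elements.

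## 4 Algorithm

GateRank maintains a strict partial order $\succ$, where $i\succ j$ records evidence that $i$ is more attractive than $j$. Let

$$
\operatorname{lo}(x)=|\{y:y\succ x\}|,\qquad\operatorname{hi}(x)=L-|\{y:x\succ y\}|.
$$

We use two elementary facts about partial orders. Over all linear extensions of $\succ$, the earliest place of $x$ is $\operatorname{lo}(x)+1$ and the latest is $\operatorname{hi}(x)$. Also, $\operatorname{hi}(x)\le\operatorname{lo}(y)$ implies $x\succ y$.

A *zone* is an interval $[l,h]\subseteq[0,L]$, and its *width* is $h-l$. The distance between zones $[l,h]$ and $[l',h']$ is $\max\{0,l'-h,l-h'\}$. A zone is *certified* if every item $x$ has $\operatorname{hi}(x)\le h$ or $\operatorname{lo}(x)\ge l$.

An *inner gate* is a triple $(l,h,S)$, where $[l,h]$ is certified and $S=\{x:\operatorname{hi}(x)\le h\}$ is frozen when the gate is created. Note that $l\le|S|\le h$. Its thresholds are

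$$
\theta^-=\max\{l,\ |S|-\lfloor(h-l)/3\rfloor\},\qquad\theta^+=\min\{h,\ |S|+\lfloor(h-l)/3\rfloor\}.
$$

In each round the gate uses the current order to determine its promoted and demoted items,

$$
\begin{aligned}
Y&=\{x\notin S:\ x\succ y\text{ for all }y\notin S\text{ with }\operatorname{hi}(y)>\theta^+\},\\
Z&=\{x\in S:\ y\succ x\text{ for all }y\in S\text{ with }\operatorname{lo}(y)<\theta^-\}.
\end{aligned}
$$

Its *cut* is $T=(S\cup Y)\setminus Z$. The sets $Y$ and $Z$ only grow, so each item crosses a given gate at most once. Since $x\not\succ x$, we have $\operatorname{hi}\le\theta^+$ on $Y$ and $\operatorname{lo}\ge\theta^-$ on $Z$.

There are also two permanent gates. The *first* has zone $[0,0]$ and empty cut. The *last* has zone $[K,L]$ and cut $\{x:\operatorname{lo}(x)<K\}$, and items outside this cut are *discarded*. Every gate satisfies

$$
\operatorname{hi}(x)\le h\ \text{ for }x\in T,\qquad\operatorname{lo}(x)\ge l\ \text{ for }x\notin T.\tag{1}
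$$

The algorithm keeps the zones disjoint, so by (1) the cuts are nested. The differences of consecutive cuts are the *blocks*. A block $T'\setminus T$ occupies positions $|T|+1,\dots,|T'|$. We say that the gate of $T$ is *above* this block and the gate of $T'$ is *below* it.

For a set of rounds $\mathcal T$ and positions $J$, let $\hat W_i(\mathcal T,J)$ count the clicks on item $i$ in those rounds and positions. Set

$$
\Lambda=\log(2n^4K^3L),\qquad q=1+\lceil\log_{3/2}K\rceil.
$$

> **Algorithm 1: GateRank**
>
> Start with the empty order and the two permanent gates. For $t=1,\dots,n$:
>
> 1. Apply the following operations until neither is possible.
>    - *Narrow.* If the zone of an inner gate has width $w>0$ and contains a certified zone of width at most $2w/3$, replace the gate by a new gate on the smaller zone.
>    - *Insert.* If a certified zone of width $w$ is at distance more than $2w$ from the zone of every gate, create a gate on it.
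> 2. Compute the blocks. Choose $A_t$ by shuffling each block uniformly and independently, with the discarded items last. Observe the clicks.
> 3. Add $i\succ j$ whenever there are intervals $\mathcal T=[s,t]$ and $J\subseteq[K]$ such that $i$ and $j$ shared a block throughout $\mathcal T$ and
> $$\sqrt{\hat W_i(\mathcal T,J)}-\sqrt{\hat W_j(\mathcal T,J)}>6\sqrt\Lambda.$$
> Then take the transitive closure.

**Remark 1.** Step 1 terminates because there are fewer than $K$ inner gates and narrowing reduces an integer width. The running time is polynomial in $L$ and $n$. If Step 3 creates a cycle, the algorithm plays arbitrarily from then on. Lemma 2 shows that this is unlikely.

**Illustration.** Let $K=12$ and $L=20$, and suppose that $i\succ j$ exactly when $j\ge i+2$. Consecutive items are incomparable, so no exact split is known. The zone $[5,7]$ is nevertheless certified and can be inserted. The blocks become $\{1,\dots,6\}$ and $\{7,\dots,13\}$, and the other items are discarded. If $7\succ8$ is learned later, the gate can be narrowed to $[7,7]$, which moves item 7 to the upper block.

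## 5 Regret analysis

**Theorem 1.** *Under Assumptions 1–4, for every $n\ge1$ the regret of GateRank satisfies*

$$
R_n\le Cq^6\Lambda^3\,\Psi_n(\alpha,v^*).
$$

*In addition,*

$$
R_n\le Cq^5\Lambda\min\{K,\Lambda\}\sum_{j=2}^L\frac1{\gamma_{\min\{K,j-1\},j}}\qquad\text{and}\qquad R_n\le Cq^{7/2}\sqrt{\Lambda LV^*n}.
$$

Theorem 2 below shows that the first bound is optimal for every $\alpha$, up to logarithmic factors. The second removes the inner sum from the bound for TopRank and has no remainder term. The third gains a factor of at least $K$ apart from logarithms, because $V^*\le K$.

The first bound can be much stronger than the other two. Take a document-based model with $L=K^3$ and $n=K^4$, in which $K$ items have attractiveness within $1/n$ of $1/2$ and the rest have attractiveness at most $1/4$. Intervals inside $[K]$ contribute at most $K\sqrt n$ to $\Psi_n$. At most one other interval has $V(I)>0$, and it contributes $O(L)$. Hence $R_n=\tilde O(K^3)$. In comparison, $\sqrt{KLn}=K^4$, and both gap-dependent sums are $\Omega(K^5)$.

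The proof has two parts. We first show that *(a)* two items cannot share a block while their expected click counts drift far apart, and then that *(b)* the rounds and positions in which an item is ranked too high can be covered efficiently by such comparisons. Define

$$
p_t(i,k)=\mathbb P_{t-1}(A_t(k)=i),\qquad w_t(i,k)=\mathbb E_{t-1}[\mathbf 1\{A_t(k)=i\}C_{ti}],
$$

and $W_i(\mathcal T,J)=\sum_{t\in\mathcal T}\sum_{k\in J}w_t(i,k)$. Let $F$ be the event that

$$
\Big|\sqrt{\hat W_i(\mathcal T,J)}-\sqrt{W_i(\mathcal T,J)}\Big|>3\sqrt\Lambda
$$

for some item $i$ and intervals $\mathcal T\subseteq[n]$ and $J\subseteq[K]$. Put $\beta=12\sqrt\Lambda$.

**Lemma 1.** *(a) If $i<j$ share a block in round $t$, then $w_t(j,k)\le(1-\gamma_{ij})w_t(i,k)$ for all $k$. (b) If $i\le k$, then $w_t(i,k)\ge p_t(i,k)v_k^*$.*

*Proof.* We have $w_t(i,k)=\sum_{a:a(k)=i}\mathbb P_{t-1}(A_t=a)v(a,k)$. In (a), exchanging $i$ and $j$ preserves the conditional law of $A_t$, so Assumption 3 gives the claim. For (b), let $a(k)=i$ and obtain $a'$ by exchanging items $i$ and $k$. Assumptions 3 and 4 give $v(a,k)\ge v(a',k)\ge v_k^*$. ∎

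**Lemma 2.** *We have $\mathbb P(F)\le1/(nK)$. On $F^c$, the relation $i\succ j$ implies $i<j$. Also on $F^c$, if $i$ and $j$ share a block throughout $\mathcal T=[s,t]$ and $\sqrt{W_i(\mathcal T,J)}-\sqrt{W_j(\mathcal T,J)}>\beta$ for an interval $J\subseteq[K]$, then $i\succ j$ after round $t$.*

*Proof.* Lemma 7 and a union bound give $\mathbb P(F)\le2n^3K^2Le^{-\Lambda}=1/(nK)$. On $F^c$, a successful test in Step 3 implies $W_i>W_j$, which forces $i<j$ by Lemma 1(a). Conversely, a difference above $\beta$ gives an observed difference above $6\sqrt\Lambda$. ∎

Lemmas 3–6 are pathwise statements on $F^c$. On this event the true order extends $\succ$, so (1) gives

$$
[l]\subseteq T\subseteq[h]\qquad\text{for every gate.}\tag{2}
$$

An inner gate *covers* $r$ if $l<r\le h$.

**Lemma 3.** *On $F^c$ the following hold.*

*(a) If the gate below the block $T'\setminus T$ has zone $[l',h']$, then $\min(T'\setminus T)\le|T|+1\le l'$.*

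*(b) For $r\le K$, at most two blocks in any round have both a position at most $r$ and an item greater than $r$.*

*(c) Each $r$ is covered by at most $q$ gates during the entire run.*

*Proof.* (a) Disjointness of the zones gives $|T|+1\le h+1\le l'$. Thus $[|T|+1]$ is contained in $T'$ but not in $T$.

(b) By (2), the gate above such a block has $l<r$ and the gate below has $h'>r$. Given three such blocks, the gate below the first strictly precedes the gate above the third. This would give $r<h'<l<r$.

(c) Consider two successive gates that cover $r$, with widths $w$ and $w'$. If the second arose by narrowing, it replaced the first and $w'\le2w/3$. If it was inserted, then some gate at that time had its zone inside the zone of the first. That zone is within distance $w$ of $r$, so $2w'<w$. All these widths lie between $1$ and $K$, which proves the claim. ∎

Let $i<j$ share a block throughout an interval of rounds $\mathcal T$. Write $[l_s,h_s]$ and $[l_s',h_s']$ for the zones above and below this block in round $s$. Call $\mathcal T$ *steady for $(i,j)$* if both of the following hold:

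- The gate above is the same throughout $\mathcal T$, or $i>h_s$ for all $s\in\mathcal T$.
- The gate below is the same throughout $\mathcal T$, or $j\le l_s'$ for all $s\in\mathcal T$.

Subintervals of a steady interval are steady. Put $N=4q+8$ and $D=N\beta+1\le Cq\sqrt\Lambda$. The next lemma allows other items to enter and leave the block during $\mathcal T$.

**Lemma 4.** *On $F^c$, if $\mathcal T$ is steady for $(i,j)$, then for every interval $J\subseteq[K]$,*

$$
\sqrt{W_i(\mathcal T,J)}\le\sqrt{W_j(\mathcal T,J)}+D.
$$

*Proof.* Let $t=\max\mathcal T$ and $f(x)=\sqrt{W_x(\mathcal T\setminus\{t\},J)}$. Round $t$ adds at most one to $W_i$, so it suffices to rule out $f(i)-f(j)>N\beta$. Assume this inequality. The order and the sets $Y,Z$ below are those after Step 1 of round $t$, when neither operation is possible.

*Step 1: items present throughout.* Let $h=\max_sh_s$ and $l'=\min_sl_s'$. Then $0\le h<l'\le K$. This follows from disjointness if either gate is fixed, and from $h<i<j\le l'$ otherwise.

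If $\operatorname{hi}(i)>h$, let $P$ be the union of the cuts above the block during $\mathcal T$. Otherwise $i\le h$, so the gate above is fixed. By (2) it is an inner gate $(l,h,S)$ with $l<i\le h$, and we let $P=S\cup Y$.

Similarly, if $\operatorname{lo}(j)<l'$, let $B$ be the union of the complements of the cuts below the block. Otherwise $j>l'$, so the gate below is fixed. It is not the last gate, because $j$ is not discarded. It is therefore an inner gate $(l',h',S')$ covering $j$, and we let $B=([L]\setminus S')\cup Z'$, where $Z'$ is its demoted set.

In all cases $\operatorname{hi}\le h$ on $P$ and $\operatorname{lo}\ge l'$ on $B$, so these sets are disjoint. Every item of $X=[L]\setminus(P\cup B)$ shares a block with $i$ and $j$ throughout $\mathcal T$. For $0\le p\le N$ define

$$
U_p=P\cup\{x\in X:f(x)\ge f(i)-p\beta\},\qquad u_p=|U_p|.
$$

Reading $\succ$ between sets elementwise, Lemma 2 gives

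$$
X\cap U_p\succ X\setminus U_{p+1},\qquad i\succ X\setminus U_1,\qquad X\cap U_{N-1}\succ j.\tag{3}
$$

It follows that

$$
\begin{aligned}
u_{p+1}<l'&\ \Longrightarrow\ \operatorname{hi}\le u_{p+1}\text{ on }X\cap U_p,\\
u_p>h&\ \Longrightarrow\ \operatorname{lo}\ge u_p\text{ on }X\setminus U_{p+1}.
\end{aligned}\tag{4}
$$

To see the first implication, suppose a linear extension puts $x\in X\cap U_p$ after place $u_{p+1}$. Its first $u_{p+1}+1\le l'$ places contain no item of $B$, and by (3) no item of $X\setminus U_{p+1}$. They would all be filled from $U_{p+1}$, which is too small. The second implication is the same count from the other end. The same argument shows that $\operatorname{hi}(i)\le u_1$ whenever $u_1<l'$.

*Step 2: $u_4>h$ and $u_{N-4}<l'$.* Suppose that $u_4\le h$. Then $\operatorname{hi}(i)\le u_1\le h$, so $P=S\cup Y$ for a fixed gate of positive width. We show that this gate can be narrowed.

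First suppose $u_2\le\theta^+$. Then $\operatorname{hi}\le\theta^+$ on $Y$, on $X\cap U_1$, and at $i$. Any $y\notin S$ with $\operatorname{hi}(y)>\theta^+$ therefore lies in $X\setminus U_1$ or in $B$. In both cases $i\succ y$, by (3) or because $\operatorname{hi}(i)<l'\le\operatorname{lo}(y)$. If $i\notin S$, this would give $i\in Y$, although $i$ is outside the cut. Hence $i\in Z$, and $\operatorname{lo}(i)\ge\theta^-$. Now:

- Each $y\notin S$ has $\operatorname{hi}(y)\le\theta^+$, or has $i\succ y$ and thus $\operatorname{lo}(y)\ge\theta^-$.
- Each $y\in S$ has $\operatorname{lo}(y)\ge\theta^-$, or has $y\succ i$ and thus $\operatorname{hi}(y)\le\theta^+$.

So $[\theta^-,\theta^+]$ is certified, and its width is at most $2(h-l)/3$.

Next suppose $u_2>\theta^+$. Since $u_2\le h$, we have $\theta^+=|S|+\lfloor(h-l)/3\rfloor$. Therefore $l''=l+u_2-|S|$ satisfies $l+(h-l)/3<l''\le h$. Take any $y$ with $\operatorname{hi}(y)>h$. By (4), $y\notin U_3$. If $y\in B$, then $\operatorname{lo}(y)\ge l'>l''$. Otherwise $y\in X\setminus U_3$, and $U_2\setminus S\succ y$ by (3) and the definition of $Y$. In every linear extension these $u_2-|S|$ items come after place $l$, because they are outside $S$. Thus again $\operatorname{lo}(y)\ge l''$, and $[l'',h]$ is certified.

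Both cases permit narrowing, so $u_4>h$. The definitions of $Y$ and $Z$ are mirror images. Reversing the order, and replacing $i$, $P$, $S$, $U_p$ by $j$, $B$, $[L]\setminus S'$, $[L]\setminus U_{N-p}$, therefore gives $u_{N-4}<l'$.

*Step 3: growth.* For $4\le p\le N-6$ we have $h<u_p\le u_{p+2}<l'$. By (4), $\operatorname{hi}\le u_{p+2}$ on $U_{p+1}$ and $\operatorname{lo}\ge u_p$ outside it. So $[u_p,u_{p+2}]$ is certified and lies between two consecutive zones. As it cannot be inserted,

$$
\min\{u_p-h,\ l'-u_{p+2}\}\le2(u_{p+2}-u_p).
$$

In either case $\rho_p=(u_p-h)/(l'-u_p)$ satisfies $\rho_{p+2}\ge\frac32\rho_p$. Hence

$$
K\ge\rho_{N-4}\ge(3/2)^{2q}\rho_4\ge(3/2)^{2q}/K>K,
$$

which is a contradiction. ∎

Now fix an item $j$. Let $b_t$ be the most attractive item in its block, with $b_t=\infty$ if $j$ is discarded. By Lemma 3(a), item $j$ is never placed before position $b_t$ in the visible list. For $r\le\min\{K,j-1\}$ let $E_r=\{t:b_t\le r\}$.

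**Lemma 5.** *On $F^c$, the set $E_r$ is a disjoint union of at most $16q$ intervals, each of which is steady for $(i,j)$ for some $i\le r$.*

*Proof.* Break $[n]$ whenever a gate covering $r$ or $j$ appears or disappears, and whenever $j$ crosses the gate covering it. Also break it when $j$ is first discarded, and when a zone first lies inside $[r,j-1]$. By Lemma 3(c) there are at most $5q+3\le8q$ pieces. We show that each contributes at most two intervals.

After either of the last two events, $b_t>r$ forever by (2), so consider an earlier piece. Suppose that in some round of it a gate with $l\ge r$ has $j$ outside its cut. This gate must cover $j$, so the situation persists throughout the piece, and the piece misses $E_r$. We may thus assume that

$$
\text{every gate whose cut omits }j\text{ has }l<r.\tag{5}
$$

The second steadiness condition holds on the whole piece. Indeed, if $j>K$, the gate below is always the last gate. If $j$ is in the cut of a gate covering it, that gate is always the gate below. In all other cases the gate below does not cover $j$, and (2) gives $j\le l_s'$.

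For the first condition there are three cases.

*No gate covers $r$.* By (5), the gate above has $h_s<r$. The gate below has $h_s'\ge j>r$, and hence $l_s'\ge r$. So item $r$ is always in the block, and we take $i=r$.

*A gate with zone $[l,h]$ covers $r$ and has $j$ in its cut.* It also covers $j$, so this holds throughout the piece. The preceding gate has $h_s<l$. Item $l$ is therefore always in the block, and we take $i=l$.

*A gate covers $r$ and has $j$ outside its cut $T$.* By (5), it is the gate above throughout the piece. The items of $[r]$ in the block are exactly those outside $T$. Each crosses the gate at most once, so it is in the block for an initial or a final segment of the piece. The longest initial segment and the longest final segment together cover the part of $E_r$ in the piece. Shorten one if they overlap. ∎

For the same item $j$, define

$$
Q(\mathcal T,J)=\sum_{t\in\mathcal T}\sum_{k\in J}p_t(j,k)v_k^*,\qquad R(j,J)=Q([n],J)-W_j([n],J),\qquad\tau(j,J)=\sum_{t=1}^n\max_{k\in J}p_t(j,k).
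$$

Thus $R(j,J)$ is the regret due to showing $j$ at positions in $J$.

**Lemma 6.** *On $F^c$, every interval $J=[k_0,k_1]$ with $1\le k_0\le k_1\le\min\{K,j-1\}$ satisfies*

$$
\text{(a)}\ \ R(j,J)\le Cq^{5/2}\sqrt{\Lambda V(J)\tau(j,J)},\qquad\text{(b)}\ \ R(j,J)\le\frac{Cq^5\Lambda\min\{|J|,\Lambda\}}{\gamma_{k_1j}}.
$$

*Proof.* Let $\mathcal T$ be steady for $(i,j)$, and let $H\subseteq J$ be an interval with $i\le\min H$. Suppress the arguments $(\mathcal T,H)$. Lemma 1 gives $Q\le W_i$ and $\sqrt{W_j}\le(1-\gamma_{ij}/2)\sqrt{W_i}$. Together with Lemma 4 and $\gamma_{ij}\ge\gamma_{k_1j}$, these imply

$$
Q-W_j\le2D\sqrt Q\qquad\text{and}\qquad Q\le4D^2/\gamma_{k_1j}^2.\tag{6}
$$

For $k\in J$, let the *level* $d(k)$ be the largest power of two dividing $k_1-k+1$. Define

$$
H_k=[k,k+d(k)-1],\qquad\mathcal T_k=\{t:k-d(k)<\max\{b_t,k_0\}\le k\},\qquad Q_k=Q(\mathcal T_k,H_k).
$$

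For $b\in J$, the intervals $H_k$ with $k-d(k)<b\le k$ partition $[b,k_1]$, following the binary expansion of $k_1-b+1$. Hence the sets $\mathcal T_k\times H_k$ are disjoint and cover all pairs in $[n]\times J$ at which $j$ can be shown. There are at most $q$ levels. Within a level, the $H_k$ are disjoint and so are the $\mathcal T_k$.

The set $\mathcal T_k$ equals $E_k\setminus E_{k-d(k)}$ if $k-d(k)\ge k_0$, and $E_k$ otherwise. By Lemma 5 it consists of at most $32q$ steady intervals, each with an item $i\le k$. By (6) and Cauchy–Schwarz,

$$
R(j,J)\le2D\sqrt{32q}\sum_{k\in J}\sqrt{Q_k}.\tag{7}
$$

Let $\tau_k=\sum_{t\in\mathcal T_k}\max_{k'\in H_k}p_t(j,k')$, so that $Q_k\le V(H_k)\tau_k$. By Cauchy–Schwarz, each level contributes at most $\sqrt{V(J)\tau(j,J)}$ to the sum in (7). This proves (a).

For (b), Lemma 5 and (6) give

$$
Q_k\le Q(E_k,[k,k_1])\le G:=64qD^2/\gamma_{k_1j}^2.\tag{8}
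$$

Substituting into (7) proves the bound with $|J|$.

For the bound with $\Lambda$, first assume that no gate that ever covers $j$ has its left endpoint in $[k_0,k_1-1]$. Then in every round with $k_0<b_t<\infty$, the block of $j$ extends at least to position $k_1$. Indeed, the gate below has $l'\ge b_t>k_0$, and it would cover $j$ if $l'<k_1$.

Fix a level and set aside its smallest index, which contributes at most $\sqrt G$. Let $k<k'$ be two of the remaining indices. A round contributing to $\tau_k$ has $k_0<b_t\le k$, and the block of $j$ meets $H_k$. That block therefore occupies all of $[k',k_1]$, and the round belongs to $E_{k'}$. Writing $V_{k'}=V([k',k_1])$ and summing over the remaining indices, (8) gives

$$
V_{k'}\sum_{k<k'}\tau_k\le G.\tag{9}
$$

The indices with $V_k\le1/n$ contribute at most $1\le\sqrt G$ in total, by Cauchy–Schwarz. Split the others into at most $1+\log_2(nK)$ groups in which $V_k$ varies by at most a factor of two. The largest index $k'$ of a group contributes at most $\sqrt G$. For the rest of the group, $\sum V(H_k)\le2V_{k'}$, so Cauchy–Schwarz and (9) bound their contribution by $\sqrt{2G}$.

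Thus $\sum_k\sqrt{Q_k}\le Cq\Lambda\sqrt G$, and (7) gives $R(j,J)\le Cq^4\Lambda^2/\gamma_{k_1j}$. For a general $J$, split it just after the left endpoint of each gate that ever covers $j$. By Lemma 3(c) there are at most $q+1$ parts. Each satisfies the extra assumption and has gap at least $\gamma_{k_1j}$. Summing over the parts proves (b). ∎

*Proof of Theorem 1.* By Assumption 2,

$$
R_n=\mathbb E\sum_{t=1}^n\sum_{k=1}^K\sum_{j=1}^L\big(p_t(j,k)v_k^*-w_t(j,k)\big).
$$

The event $F$ contributes at most $nV^*\mathbb P(F)\le\min\{1,V^*\}$. This is absorbed by all three bounds, using $\Psi_n\ge\psi([L])\ge\min\{L,nV^*\}$ for the first. Terms with $j\le k$ are nonpositive by Lemma 1(b). It remains to bound, on $F^c$, the contribution of the pairs $(k,j)$ with $k\le\min\{K,j-1\}$. Summing Lemma 6(b) over $j$ proves the second bound.

For the other two, split $[L]$ into $[K]$ and its complement, and then halve $[K]$ recursively. Each split produces adjacent intervals $U,U'$ with $U\subseteq[K]$. Every pair under consideration lies in exactly one box $U\times U'$. There are at most $q$ generations of splits, and within a generation the sets $U\cup U'$ are disjoint. In a block of size $m$, each $p_t(j,k)$ is $0$ or $1/m$. Lemma 3(b) with $r=\max U$ therefore gives

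$$
\sum_{j\in U'}\tau(j,U)\le2n.\tag{10}
$$

By Lemma 6(a) and Cauchy–Schwarz, a box contributes at most $Cq^{5/2}\sqrt{\Lambda n|U'|V(U)}$. Applying Cauchy–Schwarz again within each generation proves the third bound.

For the first bound, let $z^*=\lceil\log_2\sqrt n\rceil$ and divide the pairs of each box into classes $z=0,\dots,z^*$. With $\varepsilon=2^{-z}$, class $z<z^*$ has $\gamma_{kj}\in(\varepsilon/2,\varepsilon]$, and class $z^*$ has $\gamma_{kj}\le\varepsilon$.

Fix a box and a nonempty class. Let $I=[k_-,j_+]$ extend from its smallest position to its largest item, and choose pairs $(k_-,j')$ and $(k',j_+)$ in the class. Since $k'<j'$,

$$
\frac{\alpha(j_+)}{\alpha(k_-)}\ge\frac{\alpha(j_+)}{\alpha(k')}\cdot\frac{\alpha(j')}{\alpha(k_-)}\ge(1-\varepsilon)^2,
$$

so $\gamma(I)\le2\varepsilon$. For each $j$, the positions paired with $j$ in this class form an interval inside $I$. The contribution of the class is then bounded in three ways.

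- It is at most $nV(I)$, because $\sum_jp_t(j,k)=1$.
- It is at most $Cq^{5/2}\sqrt{\Lambda n|I|V(I)}$, by Lemma 6(a) and (10).
- It is at most $Cq^5\Lambda^2|I|/\gamma(I)$. For $z<z^*$, use Lemma 6(b) and $\gamma_{kj}>\gamma(I)/4$. For $z=z^*$, use the preceding bound and $\sqrt{n|I|V(I)}\le|I|\sqrt n\le2|I|/\gamma(I)$.

Hence it is at most $Cq^5\Lambda^2\psi(I)$. For a fixed generation and class, the intervals $I$ are disjoint, so their values $\psi(I)$ sum to at most $\Psi_n$. There are at most $q$ generations and $C\Lambda$ classes, which completes the proof. ∎

We used the following standard consequence of the Chernoff method, which is proved in Appendix A.

**Lemma 7.** *Let $X_1,\dots,X_m\in\{0,1\}$ be adapted, with $m\le n$. Put $\hat W=\sum_tX_t$ and $W=\sum_t\mathbb E_{t-1}X_t$. For $\Lambda\ge1$,*

$$
\mathbb P\Big(\big|\sqrt{\hat W}-\sqrt W\big|>3\sqrt\Lambda\Big)\le2ne^{-\Lambda}.
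$$

We now state the lower bound. Call $\nu\in[0,1]^L$ an *envelope* for $\alpha$ if $\nu_k=0$ for $k>K$ and $\nu_k/\alpha(k)$ is nonincreasing. Let $\mathcal E(\alpha,\nu)$ consist of the problems that satisfy Assumptions 1–4, have attractiveness $\alpha$ up to relabeling the items, and have $v_k^*\le\nu_k$ for all $k$.

**Theorem 2.** *For all $K\le L$, all $n\ge1$, all $\alpha(1)>\dots>\alpha(L)>0$ and every envelope $\nu$, each algorithm has a problem in $\mathcal E(\alpha,\nu)$ on which*

$$
R_n\ge\frac{c\,\Psi_n(\alpha,\nu)}{\log^2(2nK)}.
$$

The proof is in Appendix B. Since $\Psi_n$ is nondecreasing in its second argument, the two theorems show that **the minimax regret over $\mathcal E(\alpha,\nu)$ is $\tilde\Theta(\Psi_n(\alpha,\nu))$**.

Assumption 3, applied to items $1$ and $k$, implies $v_k^*\le\alpha(k)/\alpha(1)$. The envelope $\nu_k=\mathbf 1\{k\le K\}\alpha(k)/\alpha(1)$ therefore imposes no restriction, and it gives the minimax regret for the profile $\alpha$ alone.

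## 6 Conclusions

We characterized the regret of online ranking in the general click model for every attractiveness profile and horizon. No guarantee expressed in terms of $K$, $L$, $n$ and $\alpha$ can improve on that of GateRank by more than logarithmic factors.

Those factors are large, and we have not optimized them. For short lists, or when only the coefficient of $\log n$ matters, the bounds of [7] and [2] can be smaller. We have not evaluated the algorithm empirically. Finally, the lower bound takes the worst click function for a given profile, so particular click models may be easier. Determining the profile-dependent regret within each such model is a natural next step.

## References

[1] L. Chen, J. Li and M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. *AISTATS*, 2017.

[2] C.-S. Gauthier, R. Gaudel and E. Fromont. UniRank: Unimodal bandit algorithms for online ranking. *ICML*, 2022.

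[3] R. Heckel, M. Simchowitz, K. Ramchandran and M. J. Wainwright. Approximate ranking from pairwise comparisons. *AISTATS*, 2018.

[4] S. Katariya, L. Jain, N. Sengupta, J. Evans and R. Nowak. Adaptive sampling for coarse ranking. *AISTATS*, 2018.

[5] B. Kveton, Cs. Szepesvári, Z. Wen and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.

[6] P. Lagrée, C. Vernade and O. Cappé. Multiple-play bandits in the position-based model. *NIPS*, 2016.

[7] T. Lattimore, B. Kveton, S. Li and Cs. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.

[8] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[9] S. Li, T. Lattimore and Cs. Szepesvári. Online learning to rank with features. *ICML*, 2019.

[10] V. de la Peña and H. Zou. TopRank+: A refinement of TopRank algorithm. arXiv:2001.07617, 2020.

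[11] M. Simchowitz, K. Jamieson and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[12] D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.

[13] M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, Cs. Szepesvári and Z. Wen. Online learning to rank in stochastic click models. *ICML*, 2017.

## A Proof of Lemma 7

For $|\lambda|\le1$ we have $e^\lambda-1\le\lambda+\lambda^2$, so iterated conditioning gives

$$
\mathbb E\exp\big(\lambda(\hat W-W)-\lambda^2W\big)\le1.
$$

Apply Markov's inequality with $\lambda=\pm1/r$ for each $r\in[n]$. With probability at least $1-2ne^{-\Lambda}$, we have $|\hat W-W|\le W/r+r\Lambda$ for all these $r$. The choice $r=\max\{1,\lceil\sqrt{W/\Lambda}\rceil\}\le n$ yields

$$
|\hat W-W|\le2\sqrt{W\Lambda}+\Lambda.
$$

Hence $\sqrt{\hat W}\le\sqrt W+\sqrt\Lambda$. If $\sqrt W\ge3\sqrt\Lambda$, then also $\hat W\ge W-2\sqrt{W\Lambda}-\Lambda\ge(\sqrt W-3\sqrt\Lambda)^2$. Otherwise the lower bound on $\sqrt{\hat W}$ is trivial. ∎

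## B Proof of the lower bound in Theorem 2

Write $\Psi=\Psi_n(\alpha,\nu)$ and $\nu(I)=\sum_{k\in I}\nu_k$, and assume $\Psi>0$. Note that $\nu$ is nonincreasing.

**Reduction to one scale.** Take a family attaining $\Psi$ and drop the intervals with $\nu(I)=0$. The number

$$
\varepsilon_I=\min\Big\{1,\ \max\big\{\gamma(I),\sqrt{|I|/(n\nu(I))}\big\}\Big\}
$$

lies between $n^{-1/2}$ and $1$ and satisfies $\psi(I)\le\min\{|I|/\varepsilon_I,\varepsilon_In\nu(I)\}$. Round it up to a power of two and keep the best class. This gives $\varepsilon\le1$ and a subfamily with $\gamma(I)\le\varepsilon$ and

$$
\Phi:=\sum_I\min\{|I|/\varepsilon,\ \varepsilon n\nu(I)\}\ge c\Psi/\log(2n).
$$

Let $I^+$ be the first $\lfloor|I|/2\rfloor$ elements of $I$. Replacing $\nu(I)$ by $\nu(I^+)$ leaves a sum of at least $\Phi/3$. If $k^*$ is the first element of the first interval, then $\Phi\ge\varepsilon\nu_{k^*}$. So ignoring the positions with $\nu_k\le\nu_{k^*}/(6nK)$ loses at most $\Phi/6$.

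The remaining positions in $[k^*,K]$ split into $O(\log(2nK))$ intervals on which $\nu$ varies by at most a factor of two. Since $\min\{a,\cdot\}$ is subadditive, one of them, $\Sigma=[k_0,k_1]$, satisfies

$$
\sum_I\min\{|I|/\varepsilon,\ \varepsilon n\nu(I^+\cap\Sigma)\}\ge c\Psi/\log^2(2nK).
$$

Put $\bar\nu=\nu_{k_1}>0$. Keep the intervals with $I^+\cap\Sigma\ne\emptyset$ and remove their elements smaller than $k_0$. Each retains at least two elements and at least half its size, and now starts in $\Sigma$.

The envelope condition gives $\alpha(k_0)\le2\alpha(k_1)$. Group the intervals by the value of

$$
\big\lfloor\varepsilon^{-1}\log\big(\alpha(k_0)/\alpha(\min I)\big)\big\rfloor,
$$

and replace each group by the smallest interval containing it. We obtain disjoint intervals $I_1,\dots,I_m$ in increasing order, each starting in $\Sigma$, with $m\le2/\varepsilon$ and $\gamma(I_d)\le2\varepsilon$. A minimum of sums is at least the sum of the minima, so

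$$
\sum_{d=1}^m\min\{|I_d|/\varepsilon,\ \varepsilon n\bar\nu|I_d\cap\Sigma|\}\ge c\Psi/\log^2(2nK).\tag{11}
$$

Let $J_d$ be the first $\min\{\lfloor|I_d|/2\rfloor,|I_d\cap\Sigma|\}$ elements of $I_d$, and let $x_d=\max J_d\in\Sigma$. Then $|J_d|\ge|I_d\cap\Sigma|/3$. For $d<m$ we have $I_d\subseteq\Sigma$, and hence $|J_d|\ge|I_d|/3$.

**The problems.** Identify items with their true ranks. Let

$$
c_0=10^{-4},\qquad\chi=c_0\bar\nu/\alpha(k_1),\qquad\kappa(k,j)=|\{d:k\le x_d<j\}|.
$$

Clicks are conditionally independent, with

$$
v(a,k)=\chi\,\alpha(a(k))\Big(1-\frac\varepsilon4\kappa(k,a(k))\Big)\mathbf 1\{k\le x_m\}.
$$

The factor in parentheses lies between $1/2$ and $1$. The envelope condition gives $\chi\alpha(k)\le c_0\nu_k$ for $k\le x_m$, so $v\le c_0$ and $v_k^*\le\nu_k$. Assumption 1 is immediate. Assumption 3 holds because $\kappa(k,j)$ is nondecreasing in $j$, and Assumption 4 holds because $\kappa(k,k)=0$.

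Define the number of items misplaced across $x_d$ by

$$
e_d(a)=|\{k\le x_d:a(k)>x_d\}|=|\{i\le x_d:a^{-1}(i)>x_d\}|.
$$

Let $\bar\alpha(j)=\max\{\alpha(j),\alpha(x_m)\}$. For $k\le x_m$,

$$
v(a,k)\le\chi\bar\alpha(a(k))-\chi\alpha(x_m)\frac\varepsilon4\kappa(k,a(k)).
$$

Also $\sum_{k\le x_m}\bar\alpha(a(k))\le\sum_{k\le x_m}\alpha(k)$ and $\chi\alpha(x_m)\ge c_0\bar\nu$. Therefore

$$
\sum_k\big(v_k^*-v(a,k)\big)\ge\frac{c_0\bar\nu\varepsilon}4\sum_{d=1}^me_d(a).\tag{12}
$$

In particular, Assumption 2 holds. Now permute the labels seen by the learner uniformly at random within each $I_d$. Every resulting problem is in $\mathcal E(\alpha,\nu)$. Probabilities below include this randomization.

**Exchanging two items.** Call an item *shown* if it is in one of the first $x_m$ positions, and let

$$
M=\lceil1/(\bar\nu\varepsilon^2)\rceil\le2/(\bar\nu\varepsilon^2).
$$

Fix $i\in J_d$ and $j\in I_d\setminus J_d$. Let $\sigma$ be the first round by which one of them has been shown $M$ times, or $n$ if there is none.

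At any position $k\le x_m$, let $p$ and $p'$ be the click probabilities of $i$ and $j$. Since $\kappa(k,j)-\kappa(k,i)\le1$, we have $p\le2c_0\bar\nu$ and $0\le1-p'/p\le2\varepsilon+\varepsilon/2$. The Bernoulli relative entropy thus satisfies

$$
\operatorname{kl}(p',p)\le\frac{(p-p')^2}{p(1-p)}\le25c_0\bar\nu\varepsilon^2.
$$

Fix a labeling, and consider the auxiliary problem in which the labels of both $i$ and $j$ have the click probabilities of $i$. By the chain rule, the relative entropy from the true law of the history up to $\sigma$ to its auxiliary law is at most $25c_0\bar\nu\varepsilon^2M\le50c_0$. By Pinsker's inequality their total variation distance is at most $1/20$.

The labeling with $i$ and $j$ exchanged has the same auxiliary problem and the same stopping rule. The laws under the two labelings are therefore within $1/10$. Averaging over labelings gives:

$(\ast)$ The probability of an event determined by the history up to $\sigma$ and the labels of $i$ and $j$ changes by at most $1/10$ when the roles of $i$ and $j$ are exchanged.

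**Counting mistakes.** We claim that for every $d$,

$$
\mathbb E\sum_{t=1}^ne_d(A_t)\ge c\min\{n|J_d|,\ M|I_d|\}.\tag{13}
$$

For $t\le\min\{n,M\}$ we have $t\le\sigma$, so $(\ast)$ gives

$$
\mathbb P(A_t^{-1}(i)>x_d)+\mathbb P(A_t^{-1}(j)\le x_d)\ge9/10.
$$

Pair the items of $J_d$ with distinct items of $I_d\setminus J_d$. Summing over the pairs yields $2\,\mathbb E[e_d(A_t)]\ge\frac9{10}|J_d|$. This proves (13) when $d<m$, and also when $d=m$ and $n\le2M$.

Suppose that $d=m$ and $n>2M$, and let $N_i$ count the rounds in which $i$ is shown. Then

$$
\sum_te_m(A_t)\ge\max\Bigg\{\sum_{i\in J_m}(n-N_i),\ \sum_{j\in I_m\setminus J_m}N_j\Bigg\}.
$$

For $i\in J_m$ and $j\in I_m\setminus J_m$, property $(\ast)$ gives

$$
\mathbb P(N_i\ge M)\le\mathbb P(N_j\ge M)+\mathbb P(i\text{ is shown }M\text{ times by }\sigma)\le2\,\mathbb P(N_j\ge M)+\tfrac1{10}.
$$

If some such $j$ has $\mathbb P(N_j\ge M)\le1/5$, then $\mathbb P(N_i\ge M)\le1/2$ for every $i\in J_m$. The first sum then has expectation at least $n|J_m|/4$. Otherwise the second sum has expectation at least $M|I_m|/10$. This proves (13).

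Combining (12), (13) and (11), the regret averaged over labelings is at least

$$
c\sum_{d=1}^m\min\{\varepsilon n\bar\nu|J_d|,\ |I_d|/\varepsilon\}\ge\frac{c\,\Psi}{\log^2(2nK)}.
$$

At least one labeling has regret this large. ∎
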